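\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Pb}{\overline{\Phi}}

\begin{document}
\title{The null distribution of the change-point statistic $I_1$:\\
a correction and an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Waychal, Laha and Sinha (2026) calibrate their change-point statistic $I_1$ by a Gumbel limit theorem. With their window, $w\sim K\log N$, and their centering constant, that theorem is false: the resulting test has asymptotic size zero. This article adds one explicit term to the centering and proves all three conclusions of the theorem (limit law, mean and variance) for every window $1\le w=O(\log N)$. The added term is negligible, so that the original formulas hold, exactly when $w=o(\sqrt{\log N})$. The proof uses no limit theorem from extreme value theory. The limit law follows from a union bound on one-dimensional normal tails and a linear recursion, and log-concavity then gives the moments. The argument extends to weakly dependent Gaussian noise with positive long-run variance.
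\end{abstract}

\section{Introduction}
\label{sec:intro}

A scan statistic signals a change in a time series when some local contrast is unusually large. To say what is unusual, one needs the distribution of the largest contrast when nothing changes. Neighboring contrasts share most of their observations, and they share more as the window widens. Waychal, Laha and Sinha (2026), henceforth WLS, propose a statistic of this type, $I_1$, which is the largest of $N$ smoothed moving-sum contrasts of width $w\sim K\log N$. Their main result, Theorem~1, gives its Gumbel limit, mean and variance, using the normalizing constants of $N$ independent normal variables. That statement cannot be proved as printed, because its window and its centering are incompatible. We show this, correct the centering, and give a short proof of the corrected statement.

The relevant literature begins with a fixed stationary sequence. WLS argue from the results of Watson (1954) and Berman (1964), the conditions $D$ and $D'$ of Leadbetter (1974), and the asymptotic independence of maxima and minima (Leadbetter et al., 1983). This gives the limit law when $w$ is fixed. A growing window produces a triangular array. Hsing et al.\ (1996) showed that the extremes of a Gaussian array with lag-$k$ correlations $\rho_k$ cluster when $(1-\rho_k)\log N$ has a finite positive limit; for the window of WLS that limit is zero. The contrasts then resemble a densely sampled smooth process, and our centering is the one suggested by the upcrossing formula of Rice (1945). The established route for such processes combines local excursion asymptotics, discretization, blocking and normal comparison. See Leadbetter et al.\ (1983) and Piterbarg (1996), Seleznjev (1991) and Tan et al.\ (2012) for sequences of processes, and Beliaev and Hegde (2026) for a recent instance. Closest to our approach are Leadbetter and Nandagopalan (1989), from whom we take the idea of counting discrete upcrossings after ruling out rapid oscillation; see also O'Brien (1987). The factor $2\Phi(\cdot)-1$ in our correction is familiar from H\"usler and Reiss (1989). Our recursion is a standard first-passage decomposition, used in place of Poisson approximation (Arratia et al., 1989). Concavity properties of the distribution function of a Gaussian maximum are also a known tool (see, for example, Vijaykumar, 2026).

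The present proof is simpler than these routes in three respects. First, oscillation is excluded by a variance calculation: a steep upcrossing soon after another exceedance forces one normal variable, of variance at most one, to exceed a higher level. No limiting process or comparison inequality is needed. Second, one recursion treats both tails and all windows together, so there are no blocks and no separate independence theorem for the maximum and the minimum. Third, log-concavity turns the limit law at two points into a uniform lower-tail bound. This justifies the convergence of moments, which WLS infer from weak convergence alone. Apart from textbook facts, the only result we import is Pr\'ekopa's inequality, and it is used only for the moments.

Section~\ref{sec:stat} gives the model and states the results, and Section~\ref{sec:conc} describes their consequences and limits. Appendix~\ref{sec:proofs} contains the proofs, none of which relies on a result of WLS.

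\section{Test Statistic and Asymptotic Properties}
\label{sec:stat}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\Pb=1-\Phi$ and $G=2\Phi-1$. On $[0,\infty)$ the function $G$ is increasing and concave, with $G(0)=0$ and $G'(0)=\sqrt{2/\pi}$. Hence $G(s)\le s$, and
\begin{equation}
1\le G(s')/G(s)\le s'/s\qquad\text{for }0<s\le s'. \label{eq:G}
\end{equation}
Limits are taken as $N\to\infty$, and the integer $w\ge1$ may depend on $N$.

\subsection{Model and Assumptions}

The main theorem concerns the first of the following null models.

\begin{assumption}\label{as:iid}
The observations $y_t$, $t\in\mathbb Z$, are independent $N(0,1)$ variables.
\end{assumption}

\begin{assumption}\label{as:dep}
The observations form a stationary sequence of jointly Gaussian $N(0,1)$ variables. Their autocovariance $\gamma_y(h)$ decays exponentially, and $\tau^2=\sum_{h\in\mathbb Z}\gamma_y(h)>0$.
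\end{assumption}

\begin{definition}[WLS]\label{def:stat}
For $r\ge1$ let $c_r=\max\{0,1-|r-w|/w\}$ and $c_{1-r}=-c_r$. For a sample $y_1,\dots,y_T$, put $N=T-4w+3$ and
\[
z_t=\sum_{r=-2w+2}^{2w-1}c_r\,y_{t+r},\qquad
I_1=\max_{2w-1\le t\le T-2w+1}|z_t|.
\]
With $\sigma_z^2=\Var(z_t)$ and $\ell=\sqrt{2\log N}$, the constants in Equation~(16) of WLS are
\[
a_N=\frac{\sigma_z}{\ell},\qquad
b_N=\sigma_z\Bigl(\ell-\frac{\log(\ell\sqrt{2\pi})}{\ell}\Bigr).
\]
\end{definition}

Equation~(2) of WLS further requires
\begin{equation}
w/\log N\to K\in(0,\infty). \label{eq:K}
\end{equation}
We impose \eqref{eq:K} only where it is mentioned. Our arguments use the standardized sequence and its increments:
\[
X_t=z_t/\sigma_z,\qquad D_t=X_t-X_{t-1},\qquad
\rho_k=\Cov(X_0,X_k),\qquad v^2=\Var(D_t).
\]
Let $U_t=\{X_{t-1}\le u<X_t\}$ be the event of an upcrossing of the level $u$ at time $t$, and let $p(u)=P(U_t)$. Finally, put $\beta=\sqrt{(1-\rho_1)/(1+\rho_1)}=v/\sqrt{4-v^2}$.

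\subsection{Asymptotic properties of $I_1$}

We first collect the properties of the filter that the proofs need.

\begin{proposition}\label{prop:cov}
Under Assumption~\ref{as:iid},
\begin{equation}
\sigma_z^2=\frac{4w}{3}+\frac{2}{3w},\qquad
\beta^2=\frac{6w+3}{8w^3-2w-3}, \label{eq:beta}
\end{equation}
and the following hold with $m=4w$ and $A=6$:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $\rho_k=0$ for $k\ge m$, and $1\le wv\le2$;
\item $\Var(D_j-D_0)\le Ajv^2/w$ for $j\ge0$;
\item $\rho_k^2\le1-A^{-4}$ for $k>w/A$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:up}
Let $\{X_t\}$ be a stationary standard Gaussian sequence with $|\rho_1|<1$. For $u>0$,
\begin{align}
\Pb(u)\,G(\beta u)\le p(u)&\le\frac{\phi(u)}{u}\,G(\beta u), \label{eq:p}\\
P\Bigl(\max_{1\le t\le N}|X_t|>u\Bigr)&\le\frac{2\phi(u)}{u}\{1+NG(\beta u)\}. \label{eq:union}
\end{align}
\end{lemma}

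The bound \eqref{eq:union} already contradicts the printed theorem.

\begin{proposition}\label{prop:false}
Under Assumption~\ref{as:iid} and \eqref{eq:K}, for every fixed $x\in\mathbb R$,
\[
P\Bigl(\frac{I_1-b_N}{a_N}\le x\Bigr)=1-O\bigl((\log N)^{-1/2}\bigr).
\]
Thus Theorem~1 of WLS, which asserts the limit $\exp(-2e^{-x})$, is false.
\end{proposition}

The error is in the verification of $D'$ in their Lemma~1. There $N^{1-2/(1+\rho_1)}$ is taken to vanish because its exponent is negative. But $\rho_1$ depends on $N$, and this quantity equals $\exp(-\beta^2\log N)$, which tends to one under \eqref{eq:K}. Exceedances occur in long runs. The next lemma shows that the start of a run is rarely preceded by another exceedance within the range of dependence.

\begin{lemma}\label{lem:return}
Let $\{X_t\}$ be a stationary standard Gaussian sequence satisfying \textup{(i)--(iii)} for some $m$, $w$ and $A\ge6$. For all $u$ above a constant depending only on $A$,
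\[
R(u):=P\Bigl(U_0,\ \max_{1\le k\le m}|X_{-k}|>u\Bigr)
\le\bigl(u^{-1/2}+4m^2e^{-\sqrt u/A}\bigr)\,p(u).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:iid} holds and $1\le w=O(\log N)$. With $\beta$ as in \eqref{eq:beta}, define
\begin{equation}
\theta_N=2\Phi\bigl(\beta\sqrt{2\log N}\bigr)-1,\qquad
b_N^*=b_N+a_N\log\theta_N. \label{eq:center}
\end{equation}
Then, with $\gamma$ denoting Euler's constant,
\begin{align}
P\Bigl(\frac{I_1-b_N^*}{a_N}\le x\Bigr)&\to\exp(-2e^{-x})\qquad(x\in\mathbb R), \label{eq:limit}\\
E[I_1]&=b_N^*+a_N(\gamma+\log2)+o(a_N), \label{eq:mean}\\
\Var(I_1)&=a_N^2\,\frac{\pi^2}{6}+o(a_N^2). \label{eq:var}
\end{align}
\end{theorem}

One may therefore keep either the centering of WLS or their window.

\begin{corollary}\label{cor:regimes}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
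\item Each of \eqref{eq:limit} and \eqref{eq:mean} holds with $b_N$ in place of $b_N^*$ if and only if $w=o(\sqrt{\log N})$. This includes every fixed $w$.
\item Under \eqref{eq:K},
\[
b_N^*=\sigma_z\Bigl(\sqrt{2\log N}
-\frac{\log\log N+\log(2\pi K/\sqrt3)}{\sqrt{2\log N}}\Bigr)+o(a_N).
\]
\item For $0<\alpha<1$, the critical value
$\lambda_\alpha^*=b_N^*-a_N\log\{-\tfrac12\log(1-\alpha)\}$
satisfies $P(I_1>\lambda_\alpha^*)\to\alpha$.
\end{enumerate}
\end{corollary}

Theorem~2 of WLS extends their limit to dependent noise. It includes the independent case, so Proposition~\ref{prop:false} refutes it too. Under Assumption~\ref{as:dep} it admits the same correction.

\begin{theorem}\label{thm:dep}
Suppose that Assumption~\ref{as:dep} holds, $w\to\infty$ and $w=O(\log N)$. Then \eqref{eq:limit}--\eqref{eq:var} hold with the same $\theta_N$ as in Theorem~\ref{thm:main} and with $\sigma_z^2=\Var(z_t)\sim4\tau^2w/3$.
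\end{theorem}

WLS also allow arbitrary exponentially mixing noise of unit variance, and for this class neither centering works. Take independent symmetric $y_t$ with $P(|y_t|>s)\sim Cs^{-3}$. Since $z_t$ is $y_{t+w}$ plus an independent variable, $P(|z_t|>s)\ge\frac12P(|y_t|>s)$. At least $\lfloor N/(4w)\rfloor$ of the $z_t$ in the scan are independent, so $P(I_1\le N^{1/4})\to0$ under \eqref{eq:K}. Both critical values are $O(\log N)$, so both tests have size tending to one.

\section{Conclusion}
\label{sec:conc}

For Gaussian white noise, the limiting shape, the scale and the variance claimed by WLS for $I_1$ are correct. With their window, the centering and the mean are too large by about $\frac12a_N\log\log N$. Counting upcrossings supplies the missing term and gives a single elementary proof for all windows from fixed to logarithmic. Since $\theta_N\le1$, the corrected critical value is below the original one, so the correction cannot reduce power against any alternative. Critical values obtained by simulating $I_1$, as in the implementation of WLS, are not affected by the error. We have not treated their adaptive boundary windows, estimated variances, or dependent noise with zero long-run variance.

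\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arratia, R., Goldstein, L., \& Gordon, L. (1989). Two moments suffice for Poisson approximations: The Chen--Stein method. \emph{Annals of Probability}, 17, 9--25.
\item Beliaev, D., \& Hegde, A. (2026). High local maxima of stationary smooth Gaussian fields. arXiv:2602.20434.
\item Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Annals of Mathematical Statistics}, 35, 502--516.
\item Hsing, T., H\"usler, J., \& Reiss, R.-D. (1996). The extremes of a triangular array of normal random variables. \emph{Annals of Applied Probability}, 6, 671--686.
\item H\"usler, J., \& Reiss, R.-D. (1989). Maxima of normal random vectors: Between independence and complete dependence. \emph{Statistics \& Probability Letters}, 7, 283--286.
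\item Leadbetter, M. R. (1974). On extreme values in stationary sequences. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 28, 289--303.
\item Leadbetter, M. R., Lindgren, G., \& Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.
\item Leadbetter, M. R., \& Nandagopalan, S. (1989). On exceedance point processes for stationary sequences under mild oscillation restrictions. In \emph{Extreme Value Theory}, Lecture Notes in Statistics 51, 69--80. Springer.
\item O'Brien, G. L. (1987). Extreme values for stationary and Markov sequences. \emph{Annals of Probability}, 15, 281--291.
\item Piterbarg, V. I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society.
\item Pr\'ekopa, A. (1971). Logarithmic concave measures with application to stochastic programming. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 32, 301--316.
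\item Rice, S. O. (1945). Mathematical analysis of random noise. \emph{Bell System Technical Journal}, 24, 46--156.
\item Seleznjev, O. V. (1991). Limit theorems for maxima and crossings of a sequence of Gaussian processes and approximation of random processes. \emph{Journal of Applied Probability}, 28, 17--32.
\item Tan, Z., Hashorva, E., \& Peng, Z. (2012). Asymptotics of maxima of strongly dependent Gaussian processes. \emph{Journal of Applied Probability}, 49, 1106--1118.
\item Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.
\item Watson, G. S. (1954). Extreme values in samples from $m$-dependent stationary stochastic processes. \emph{Annals of Mathematical Statistics}, 25, 798--800.
\item Waychal, N., Laha, A. K., \& Sinha, A. (2026). Closely spaced change-point detection with an application to geopolitical shocks in oil and gas markets. arXiv:2610.23476.
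\end{list}}

\appendix
\section{Proofs of theorems}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:cov}}
\begin{proof}
Summing $c_r^2$ gives the formula for $\sigma_z^2$, and in particular $\sigma_z^2\le2w$. We have $w\sigma_zD_t=\sum_rg_ry_{t+r}$, where $g_r=w(c_r-c_{r+1})$ is the sequence
\[
\dots,0,\ \underbrace{1,\dots,1}_{w},\ \underbrace{-1,\dots,-1}_{w-1},\ -2,\
\underbrace{-1,\dots,-1}_{w-1},\ \underbrace{1,\dots,1}_{w},\ 0,\dots
\]
Hence $w^2v^2=(4w+2)/\sigma_z^2=3w(2w+1)/(2w^2+1)\in[3,4]$, which gives $\beta$. The filter has length $4w-2$, so (i) holds.

The sequence $g$ has range $3$ and total variation $8$. Thus $\sum_r(g_{r+j}-g_r)^2\le3\cdot8j$, and $\Var(D_j-D_0)\le24jv^2/(4w+2)$. This proves (ii).

For $1\le i\le\min(k,w)$, the observation $y_{k+2w-i}$ enters $X_k$ with coefficient $i/(w\sigma_z)$ and does not enter $X_0$. By the Cauchy--Schwarz inequality,
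\begin{equation}
\rho_k^2\le1-\sum_{i=1}^{\min(k,w)}\frac{i^2}{w^2\sigma_z^2}
\le1-\frac16\min(k/w,1)^3, \label{eq:far}
\end{equation}
which proves (iii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:up}}
\begin{proof}
We have $p(u)=\Phi(u)-P(X_0\le u,X_1\le u)$ and $P(X_1\le u\mid X_0=u)=\Phi(\beta u)$. Differentiating gives $p'(u)=-\phi(u)G(\beta u)$, so $p(u)=\int_u^\infty\phi(s)G(\beta s)\,ds$. Now \eqref{eq:p} follows from \eqref{eq:G} and $\int_u^\infty s\phi(s)\,ds=\phi(u)$.

If $\max_{1\le t\le N}X_t>u$, then $X_1>u$ or one of $U_2,\dots,U_N$ occurs. Symmetry and $\Pb(u)\le\phi(u)/u$ give \eqref{eq:union}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}}
\begin{proof}
Put $u=(b_N+a_Nx)/\sigma_z$. Then $u\sim\ell$ and $u^2/2=\log N+x-\log(\ell\sqrt{2\pi})+o(1)$, so $N\phi(u)/u\to e^{-x}$. By \eqref{eq:beta} and \eqref{eq:K}, $G(\beta u)\le\beta u=O((\log N)^{-1/2})$. Apply \eqref{eq:union}.
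\end{proof}

\subsection{Proof of Lemma~\ref{lem:return}}
\begin{proof}
Put $\varepsilon=u^{-1/2}$. We first discard the upcrossings with $D_0\le\varepsilon v$. The midpoint $S=(X_{-1}+X_0)/2$ is independent of $D_0$, and $U_0=\{S-D_0/2\le u<S+D_0/2\}$. So $P(U_0\mid D_0=d)$ is nondecreasing in $d$ and vanishes for $d\le0$. Comparing the ranges $0<d\le\varepsilon v$ and $d>\varepsilon v$ gives, for large $u$,
\begin{equation}
P(U_0,\ D_0\le\varepsilon v)\le\frac{\Phi(\varepsilon)-1/2}{\Pb(\varepsilon)}\,p(u)
\le\varepsilon\,p(u). \label{eq:shallow}
\end{equation}

Now suppose that the event defining $R(u)$ occurs and that $D_0>\varepsilon v$. Let $k\in\{1,\dots,m\}$ be the least index with $|X_{-k}|>u$. We find a linear form $V$ in the $X_t$, determined by $k$ and the sign of $X_{-k}$, such that
\begin{equation}
\Var(V)\le1\qquad\text{and}\qquad V>u+\varepsilon/A. \label{eq:V}
\end{equation}

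\emph{Case 1: $k\le w/A$ and $X_{-k}>u$.} Here $j=k-1\ge1$, and $D_{-j}<0$ by the minimality of $k$. Since $wv\ge1$,
\[
V=X_0+\frac wA\,(D_0-D_{-j})>u+\varepsilon/A.
\]
By (ii), $\Cov(D_i,D_0)=v^2-\frac12\Var(D_i-D_0)\ge v^2/2$ for $1\le i\le j$. Stationarity then gives
\[
\Cov(X_0,D_0-D_{-j})=\Cov(X_0-X_j,D_0)=-\sum_{i=1}^j\Cov(D_i,D_0)\le-\frac{jv^2}{2}.
\]
Using (ii) once more,
\[
\Var(V)\le1-\frac{2w}{A}\cdot\frac{jv^2}{2}+\frac{w^2}{A^2}\cdot\frac{Ajv^2}{w}=1.
\]

\emph{Case 2: otherwise.} Let $W=(X_0\pm X_{-k})/2$, with the sign of $X_{-k}$, so that $W>u$. If $k>w/A$, then (iii) gives $\Var(W)\le s^2$, where $s=(1-A^{-4}/4)^{1/2}<1$. If $k\le w/A$, the sign is negative, and $W$ has standard deviation at most $kv/2\le1/A\le s$. In either event $V=W/s$ satisfies \eqref{eq:V} for large $u$.

There are $2m$ possible forms $V$. By \eqref{eq:shallow}, \eqref{eq:V} and the inequality $\Pb(u+a)\le e^{-ua}\Pb(u)$ for $a\ge0$,
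\[
R(u)\le\varepsilon\,p(u)+2m\,e^{-\sqrt u/A}\,\Pb(u).
\]
Finally, the event $\{X_0\le u<X_m\}$ has probability $\Phi(u)\Pb(u)\ge\Pb(u)/2$ and implies one of $U_1,\dots,U_m$. Hence $\Pb(u)\le2m\,p(u)$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{ssec:main}
\begin{proof}
Let $F_N$ be the distribution function of $Y_N=(I_1-b_N^*)/a_N$. By stationarity, $F_N(x)=P(\max_{1\le t\le N}|X_t|\le u)$, where
\[
u=u_N(x)=\ell+\frac{x+\log\theta_N-\log(\ell\sqrt{2\pi})}{\ell}.
\]

\emph{The level.} Fix $x$. Since $\beta\ge v/2\ge1/(2w)$ and $w=O(\ell^2)$, we have $\log\theta_N=O(\log\ell)$. Hence $u\sim\ell$, and squaring $u$ gives $N\theta_N\phi(u)/u\to e^{-x}$. Also $G(\beta u)\sim\theta_N$ by \eqref{eq:G}, and $\Pb(u)\sim\phi(u)/u$. Write $p=p(u)$. As $m=O(u^2)$, Lemmas~\ref{lem:up} and~\ref{lem:return} give
\begin{equation}
Np\to e^{-x},\qquad R(u)=o(p). \label{eq:level}
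\end{equation}

\emph{The recursion.} Let $Q_t=\{|X_s|\le u\text{ for }1\le s\le t\}$ and $q_t=P(Q_t)$, so that $q_t=1$ for $t\le0$. For $t\ge2$, the symmetry $X\mapsto-X$ gives
\[
q_{t-1}-q_t=2P(Q_{t-1}\cap U_t).
\]
Replacing $Q_{t-1}$ by $Q_{t-m-1}$ changes the last probability by at most $R(u)$. By (i), $Q_{t-m-1}$ is independent of $U_t$. Moreover, $0\le q_{t-m-1}-q_{t-1}\le2m\Pb(u)$. Therefore, uniformly in $t\ge2$,
\[
|q_t-(1-2p)q_{t-1}|\le2R(u)+4mp\,\Pb(u)=o(1/N).
\]
Since $0\le1-2p\le1$ and $q_1\to1$, iteration and \eqref{eq:level} yield
\[
F_N(x)=q_N=(1-2p)^{N-1}q_1+o(1)\to\exp(-2e^{-x}).
\]

\emph{The moments.} At $u=u_N(0)$, the right side of \eqref{eq:union} tends to $2$. Its factor $\{1+NG(\beta u)\}/u$ decreases in $u$ by \eqref{eq:G}, and $\phi(u_N(x))\le\phi(u_N(0))\,e^{-xu_N(0)/\ell}$. So for large $N$,
\[
1-F_N(x)\le3e^{-x/2}\qquad\text{for all }x\ge0.
\]
For the lower tail we use the inequality of Pr\'ekopa (1971): if $\nu$ is the standard Gaussian measure on $\mathbb R^T$, the sets $B_0,B_1$ are convex and $0<s<1$, then
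\[
\nu\bigl((1-s)B_0+sB_1\bigr)\ge\nu(B_0)^{1-s}\nu(B_1)^s.
\]
The statistic $I_1$ is a convex function of a standard Gaussian vector. Applying the inequality to its sublevel sets shows that $\log F_N$ is concave. By \eqref{eq:limit}, $\log F_N(1)-\log F_N(0)\to2-2/e>1$. So for large $N$, concavity gives
\[
F_N(x)\le e^{x}\qquad\text{for all }x\le0.
\]
Thus $Y_N^2$ is uniformly integrable, and the first two moments of $Y_N$ converge to those of the limit law. That law is the standard Gumbel law translated by $\log2$, with mean $\gamma+\log2$ and variance $\pi^2/6$. This proves \eqref{eq:mean} and \eqref{eq:var}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:regimes}}
\begin{proof}
We have $(I_1-b_N)/a_N=Y_N+\log\theta_N$. So each statement in (a) holds exactly when $\theta_N\to1$, that is, when $\beta\ell\to\infty$. By \eqref{eq:beta}, $w\beta$ is bounded away from zero and infinity, and (a) follows. Under \eqref{eq:K}, $\beta\sim\sqrt3/(2w)$ and $\beta\ell\to0$. Hence
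\[
\theta_N\sim\sqrt{2/\pi}\,\beta\ell\sim\frac1K\sqrt{\frac{3}{\pi\log N}},
\]
and substitution in \eqref{eq:center} gives (b). For (c), solve $\exp(-2e^{-x})=1-\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dep}}
\begin{proof}
The argument of Appendix~\ref{ssec:main} applies to any centered stationary Gaussian noise, possibly depending on $N$, for which (i)--(iii) hold with $A$ fixed and $m=O(\log N)$, provided $\theta_N$ is computed from the $\beta$ of that noise. We reduce to this case by a small perturbation.

Choose an integer $L=O(\log N)$ with $\sum_{|h|>L}|\gamma_y(h)|\le N^{-4}$. Let $\{e_t\}$ be a centered stationary Gaussian sequence, independent of $\{y_t\}$, with spectral density
\[
\frac1{2\pi}\sum_{|h|>L}\bigl\{|\gamma_y(h)|-\gamma_y(h)\cos h\omega\bigr\}\ge0.
\]
Then $\Var(e_t)\le N^{-4}$, and the autocovariance $\tilde\gamma$ of $y_t+e_t$ equals $\gamma_y(h)$ for $0<|h|\le L$ and vanishes for $|h|>L$. In particular, $\sum_h\tilde\gamma(h)\to\tau^2$ and $\sum_h(1+|h|)|\tilde\gamma(h)|=O(1)$.

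Form $z_t$ from $y_t+e_t$, and mark by $\circ$ the corresponding quantities under Assumption~\ref{as:iid}. Then
\[
\Cov(z_0,z_k)=\sigma_\circ^2\sum_h\tilde\gamma(h)\rho^\circ_{k-h},\qquad
\Var(z_1-z_0)=\sigma_\circ^2\sum_h\tilde\gamma(h)\Cov_\circ(D_0,D_h).
\]
Proposition~\ref{prop:cov} gives $|\rho^\circ_{k-h}-\rho^\circ_k|\le|h|v_\circ\le2|h|/w$ and $|\Cov_\circ(D_0,D_h)-v_\circ^2|\le3|h|v_\circ^2/w$. Since $w\to\infty$, it follows that
\[
\sigma_z\sim\tau\sigma_\circ,\qquad v\sim v_\circ\sim\sqrt3/w,\qquad
\sup_k|\rho_k-\rho_k^\circ|\to0.
\]
So for large $N$, (i) holds with $m=4w+L$. The variance of any linear form in the noise is at most $\sum_h|\tilde\gamma(h)|$ times its value under Assumption~\ref{as:iid}, so (ii) holds with some fixed $A>6$. For this $A$, (iii) follows from \eqref{eq:far}, because $1/(6A^3)>A^{-4}$. Also $\beta\sim\beta_\circ$, so $G(\beta\ell)\sim G(\beta_\circ\ell)$ by \eqref{eq:G}. This proves the theorem for $y_t+e_t$.

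Since $|c_r|\le1$, removing $e_t$ changes each $z_t$ in the scan, and hence $I_1$, by at most $\sum_{t=1}^T|e_t|$. This sum has $L^2$ norm $O(1/N)$. Thus $\sigma_z$ changes by $O(1/N)$ and $b_N^*$ by $O(\ell/N)$. All these changes are $o(a_N)$, so \eqref{eq:limit}--\eqref{eq:var} hold for $y_t$.
\end{proof}

\end{document}
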